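# Limits on Approximating Local Distance Constrained Bribery for Copeland and Maximin

Claude

*Autonomous unpublished manuscript*

## Abstract

In local distance constrained bribery, a briber wants an alternative to win while every reported preference stays close to the true one. We call the least distance bound that suffices the *radius*. Dey showed that, for the Copeland and maximin rules, it is NP-complete to decide whether one swap per voter suffices, and asked for approximation algorithms. With $m$ alternatives, moving the briber's favorite to the top of every preference gives ratio $m-1$. We study how far this can be improved.

For Copeland$^\alpha$, with any $\alpha\in[0,1]$, it is NP-hard to distinguish elections where one swap per voter suffices from elections where $\Omega(m)$ swaps per voter do not. So, unless P = NP, the trivial ratio is optimal up to a constant factor for the swap and footrule distances. For maximin with the maximum displacement distance, exactly one logarithmic factor can be saved, assuming the Exponential Time Hypothesis (ETH). Ratio $\varepsilon m/\log m$ is achievable in polynomial time for every fixed $\varepsilon>0$ and large $m$, and ETH rules out ratio $o(m/\log m)$. For the other combinations of these two rules and three distances, we determine the best ratio up to polylogarithmic factors under ETH.

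## 1 Introduction

| Voting rule | Swap and footrule | Maximum displacement |
|---|---|---|
| Copeland$^\alpha$, $\alpha\in[0,1]$ | no ratio $\gamma m$ [Theorem 11] | no ratio $\gamma m/\log^2 m$; $^\star$no ratio $\gamma m/(\log\log m)^2$ [Theorem 12] |
| Maximin | no ratio $m^{1-\varepsilon}$; $^\star$no ratio $o(m/\log^2 m)$ [Theorem 9] | ratio $\varepsilon m/\log m$ [Theorem 7]; no ratio $m^{1-\varepsilon}$; $^\star$no ratio $o(m/\log m)$ [Theorem 9] |

*Table 1: Polynomial time approximability of the radius. Ratio $m-1$ is achievable in every cell. Lower bounds marked $\star$ assume ETH, and the others assume P ≠ NP. Here $\gamma>0$ is an absolute constant and $\varepsilon>0$ is any constant.*

A voter who accepts a bribe may still refuse to report a preference that is far from her own. Dey [Dey19] modeled this by letting the briber change every preference by at most a given distance $\delta$. The least $\delta$ for which an alternative can be made to win measures how much the voters must be willing to misreport. It also measures how robust the defeat of that alternative is to small errors in all the ballots.

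For several common voting rules, Dey proved that the problem is NP-complete for the smallest nontrivial $\delta$. This excludes approximation ratios below $2$, unless P = NP. It does not exclude that an efficient briber succeeds with two swaps per voter whenever one suffices, in which case hardness would offer little protection. Dey left the design of approximation algorithms open. We address this question for the two Condorcet consistent rules in his paper, Copeland$^\alpha$ and maximin.

### 1.1 Contribution

Table 1 lists our results. To our knowledge, the best previous lower bound in every cell was $2$. Two of our bounds are tight.

- **Copeland$^\alpha$ with the swap or footrule distance.** Unless P = NP, the best ratio is $\Theta(m)$. Even when one swap per voter is promised to suffice, a polynomial time briber needs a linear number in the worst case.
- **Maximin with the maximum displacement distance.** Under ETH, the best ratio has order $m/\log m$. The matching algorithm takes time $2^{O(\delta)}\mathrm{poly}(m,n)$, where $n$ is the number of voters. It finds a bribery of radius $O(\delta^2\sqrt m)$ whenever one of radius $\delta$ exists.

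The two rules have identical entries in Dey's classification. Our results separate them: under ETH, Copeland$^\alpha$ is strictly harder to approximate than maximin for the maximum displacement distance. All our lower bounds hold without prices and with one common distance bound for all voters.

### 1.2 Related Work

Faliszewski et al. [FHH09] began the computational study of bribery. Obraztsova and Elkind [OE12] considered a single manipulator who stays close to her true preference. Yang et al. [YSG19] and Baumeister et al. [BHR19] studied the exact complexity of other bribery problems with distance restrictions.

Approximation has mostly been studied for the total price of a bribery. Swap bribery with arbitrary prices contains the possible winner problem [XC11] as its zero cost case. Hence it has no finite approximation ratio for Copeland or maximin unless P = NP [EFS09, EF10]. That argument needs free swaps, which our setting does not have. For shift bribery, Faliszewski et al. [FMS19] gave an approximation scheme for scoring rules and almost polynomial inapproximability for Copeland under ETH.

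We use several known ideas. Dummy alternatives serve as separators in [Dey19], and canceling pairs of preferences go back to McGarvey [McG53]. Cycles of worst defeats underlie both the hardness of coalitional manipulation for maximin [XZP+09] and an algorithm for it [ZLR11]. Our weakest bound, $m^{1-\varepsilon}$, can also be obtained by padding that hardness result. The sharper bounds are the point of this paper.

Section 2 fixes notation, Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists the remaining gaps.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

Let $[k]=\{1,\dots,k\}$. Logarithms are to base $2$. A *preference* is a linear order on a set $\mathcal A$ of $m\ge2$ alternatives, and $\mathrm{pos}(x,\succ)$ is the position of $x$ from the top. A *profile* is a tuple $\mathcal P=(\succ_i)_{i\in[n]}$ of preferences. We write $N_{\mathcal P}(x,y)$ for the number of voters who prefer $x$ to $y$. We say that $x$ *beats* $y$ if $N_{\mathcal P}(x,y)>n/2$.

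- **Maximin.** The score of $x$ is $\min_{y\ne x}N_{\mathcal P}(x,y)$. Using margins instead gives the same winners.
- **Copeland$^\alpha$.** The score of $x$ is the number of alternatives it beats plus $\alpha$ times the number with which it ties.

Under both rules, the alternatives of highest score win.

### 2.2 Distance Function

For two preferences, the *swap distance* $d_{\rm sw}$ counts the pairs that they order differently. The *footrule distance* $d_{\rm fr}$ and the *maximum displacement distance* $d_{\rm md}$ are the sum and the maximum, over all $x$, of $|\mathrm{pos}(x,\succ)-\mathrm{pos}(x,\succ')|$. We have
$$d_{\rm md}\le d_{\rm sw}\le d_{\rm fr}\le 2d_{\rm sw}.\tag{1}$$
The first inequality is immediate, and the others are from [DG77].

**Definition 1 (Radius).** Let $\mathcal P=(\succ_i)_{i\in[n]}$ be a profile and $c$ an alternative. A profile $\mathcal Q=(\succ_i')_{i\in[n]}$ is *successful* if $c$ is its unique winner. Its *radius* for a distance $d$ is $\max_i d(\succ_i,\succ_i')$. We write $\rho_{\rm sw},\rho_{\rm fr},\rho_{\rm md}$ for the least radius of a successful profile under the three distances.

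Dey's problem asks whether $\rho\le\delta$. An *$r(m)$-approximation* is a polynomial time algorithm that outputs a successful profile of radius at most $r(m)\rho$.

The trivial algorithm outputs $\mathcal P$ if it is successful, and otherwise moves $c$ to the top of every preference. It is an $(m-1)$-approximation for both rules and all three distances. For the footrule distance, note that distinct preferences are at distance at least $2$.

ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$.

## 3 Polynomial Time Algorithms

This section concerns the maximin rule and the maximum displacement distance. Fix an integer $\delta\ge1$ and put $\Delta=2\delta$. Suppose that a successful profile $\mathcal Q^*$ of radius at most $\delta$ exists, and let $t\in[n]$ be the score of $c$ in it. The algorithm tries every value of $t$.

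Every $x\ne c$ needs an opponent $y$ such that at most $t-1$ voters prefer $x$ to $y$. We record this as an *arc* $(x,y)$. A *label* of the arc is a set of at most $t-1$ voters, who are said to *cut* it. These are the voters allowed to rank $x$ above $y$. A voter cuts a path or cycle if she cuts one of its arcs. Paths and cycles are directed and simple.

Let $h_i(x)=m-\mathrm{pos}(x,\succ_i)$ be the *height* of $x$ in the input preference of voter $i$. The *drop* of a path from $x$ to $y$, for voter $i$, is $h_i(x)-h_i(y)$.

A *plan* consists of one labeled arc leaving each $x\ne c$. It has *loss at most $\lambda$* if every voter cuts all its cycles, and every path that a voter does not cut has drop at most $\lambda$ for her.

The profile $\mathcal Q^*$ gives a *reference plan*. For each $x\neq c$, choose $y$ with $N_{\mathcal Q^*}(x,y)\le t-1$, and label $(x,y)$ by the voters who prefer $x$ to $y$ in $\mathcal Q^*$. An arc that voter $i$ does not cut goes upward in her preference in $\mathcal Q^*$. No alternative has moved by more than $\delta$, so the reference plan has loss at most $\Delta$. The next lemma gives a converse.

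**Lemma 2.** *From a plan of loss at most $\lambda$, we can compute in polynomial time a successful profile of radius at most $3\lambda+\Delta$.*

*Proof.* Fix a voter $i$. For each $x$, consider the maximal path from $x$ that $i$ does not cut, and let $\kappa(x)$ be the least height on it. Then $h_i(x)-\lambda\le\kappa(x)\le h_i(x)$.

Sort the alternatives by decreasing $\kappa$, breaking ties in favor of the shorter maximal path. For every arc $(x,y)$ not cut by $i$, this places $y$ above $x$. Only pairs whose heights differ by at most $\lambda$ change order, so no alternative moves by more than $\lambda$.

Next move $c$ up by $2\lambda+\Delta$ positions, or to the top if that is closer. Every uncut arc still goes upward, since no arc leaves $c$. Suppose that $i$ prefers $c$ to $y$ in $\mathcal Q^*$. Then $y$ was at most $\Delta$ positions above $c$ in the input, and at most $2\lambda+\Delta$ positions above $c$ after sorting. Hence $c$ ends above $y$.

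After doing this for all voters, $c$ has score at least $t$ and every other alternative has score at most $t-1$. ∎

The main difficulty is to find cycles that every voter can cut. We assemble them from short paths that each voter either cuts or sees as rising. To obtain a single exponential running time, we express this property through the vertex set of a path, its endpoints, and one additive quantity.

Call a nonempty set $B\subseteq\mathcal A\setminus\{c\}$ *narrow* if, for some voter, the heights of its members differ by at most $4\Delta$. Let $\mathcal B$ be the family of sets $B\cup\{x\}$ with $B$ narrow and $x\ne c$. This family contains all narrow sets. Its members have size at most $\beta=4\Delta+2$, and $|\mathcal B|\le nm^22^{\beta}$.

The following notions are relative to a set $B\subseteq\mathcal A\setminus\{c\}$.

- For a voter $i$, sort $B$ by height and split it wherever consecutive heights differ by more than $2\Delta$. The parts are her *clusters*.
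- Voter $i$ *forces* an arc $(x,y)$ inside $B$ if $y$ lies in a lower cluster than $x$. The *slack* of an arc is $t-1$ minus the number of voters who force it.
- Let $\pi$ be a path from $u$ to $v$ with vertex set $U\subseteq B$. Voter $i$ is *critical* for $\pi$ if $U$ lies in one of her clusters and
$$h_i(u)-\min_{x\in U}h_i(x)>\Delta\quad\text{or}\quad\max_{x\in U}h_i(x)-h_i(v)>\Delta .$$
- The path $\pi$ is *affordable* if its arcs have nonnegative slacks whose sum is at least the number of critical voters.

We label an affordable path as follows. Each arc is cut by the voters who force it. In addition, each critical voter cuts one arc, and no arc receives more critical voters than its slack.

**Lemma 3.** *Relative to any $B$, the following hold.*

1. *Every path of the reference plan inside $B$ is affordable.*
2. *A path inside $B$ with no arc forced by $i$ has drop at most $2\Delta|B|$ for $i$.*
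3. *If $i$ does not cut a labeled affordable path, its drop for $i$ is at most $\Delta$. If moreover its vertex set is not narrow, the drop is less than $-2\Delta$.*

*Proof.* (1) A forced arc has drop greater than $\Delta$, so the forcing voter cuts it in the reference plan. For a critical voter, some subpath has drop greater than $\Delta$. So she also cuts an arc of the path in the reference plan, although she forces none. Every label has size at most $t-1$, which gives the required inequalities.

(2) The path never moves to a lower cluster, and the heights within a cluster differ by at most $2\Delta|B|$.

(3) Voter $i$ forces no arc and is not critical. If the path meets two clusters, it ends in a higher cluster than it starts in, so its drop is less than $-2\Delta$. Otherwise, $h_i(u)\le\min_U h_i+\Delta$ and $h_i(v)\ge\max_U h_i-\Delta$. The first inequality bounds the drop by $\Delta$. Together they bound it by $2\Delta-(\max_Uh_i-\min_Uh_i)$, which is less than $-2\Delta$ if $U$ is not narrow. ∎

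A *segment* is a path whose vertex set $B$ belongs to $\mathcal B$ and is not narrow, and all of whose prefixes and suffixes, including the path itself, are affordable relative to $B$. If it runs from $u$ to $v$, its *type* is $(B,u,v)$.

A *short cycle* is a cycle whose vertex set $B$ is a union of two members of $\mathcal B$, not necessarily distinct, and which meets the following condition. Relative to $B$, its arcs have nonnegative slacks whose sum is at least the number of voters for whom $B$ is a single cluster.

**Lemma 4.** *In time $2^{O(\delta)}\mathrm{poly}(m,n)$ we can store one segment of each type that has one, and one short cycle on each vertex set that has one.*

*Proof.* We use dynamic programming over subsets, as in [HK62]. Fix a type $(B,u,v)$ and guess the total slack $\Sigma\le n\beta$. A state $(U,x,\sigma)$ describes a prefix with vertex set $U$, last vertex $x$, and total slack $\sigma$. The complementary suffix runs from $x$ to $v$, has vertex set $(B\setminus U)\cup\{x\}$, and has total slack $\Sigma-\sigma$.

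Criticality depends only on the vertex set and the endpoints. So the state determines whether the prefix and the suffix both have enough slack. Keep the states for which they do, and let a transition append a new vertex by an arc of nonnegative slack. The segments of total slack $\Sigma$ correspond to the routes from $(\{u\},u,0)$ to $(B,v,\Sigma)$.

For short cycles, use the same states with a fixed first vertex, and test the total slack only after adding the closing arc. All sets have size at most $2\beta$, which gives the running time. ∎

A *chain* is a sequence of stored segments in which each starts where the previous one ends, and consecutive segments share no other vertex. This condition depends only on the types. Chains are therefore walks in a directed graph on the stored types, and we can search for chains of a given length in time polynomial in that length and the size of the graph.

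Call a labeled cycle *safe* if every voter cuts it, and every path in it that a voter does not cut has drop at most $5\Delta\beta$ for her.

**Lemma 5.** *A short cycle can be labeled to be safe. If a chain, viewed as a walk, repeats a vertex, then it contains a cycle that can be labeled to be safe. Both constructions take polynomial time.*

*Proof.* Consider a short cycle on $B$. Let each arc be cut by the voters who force it, and use the slack to let each voter with a single cluster cut one arc. A voter with several clusters forces some arc, because the cycle visits all of them. So every voter cuts the cycle. By Lemma 3(2), uncut paths have drop at most $4\Delta\beta$.

For a chain, take a closest pair of occurrences of the same vertex. The walk between them is a cycle. Any two consecutive segments form a path. So the cycle consists of a suffix of one segment, at least one whole segment, and a prefix of another segment. Label each of these pieces as an affordable path, relative to the vertex set of its own segment.

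If some voter cut no piece, Lemma 3(3) would make the total drop around the cycle less than $\Delta-2\Delta+\Delta=0$. This is impossible, so every voter cuts the cycle.

An uncut path in the cycle consists of whole pieces and at most two partial pieces. The partial pieces contribute at most $2\Delta\beta$ each. The suffix and the prefix contribute at most $\Delta$ each, and whole segments contribute negative amounts. The total is at most $5\Delta\beta$. ∎

**Theorem 6.** *For the maximin rule, there is an algorithm that, given an integer $\delta\ge\max\{1,\rho_{\rm md}\}$, finds a successful profile of maximum displacement radius $O(\delta^2\sqrt m)$ in time $2^{O(\delta)}\mathrm{poly}(m,n)$.*

*Proof.* Call an arc *admissible* if its drop exceeds $\Delta$ for at most $t-1$ voters. These voters form its *default label*. All arcs of the reference plan are admissible. Let $s=\lceil\sqrt m\rceil$.

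We maintain a set $T$, initially $\{c\}$, in which every member other than $c$ has been given a labeled arc into $T$. In each round we perform the first of the following steps that applies.

(I) If a stored short cycle avoids $T$, label it safely and add it to $T$.

(II) If a chain of $m$ segments avoids $T$, it repeats a vertex. Add the safe cycle given by Lemma 5.

(III) Suppose that a chain of $s$ segments avoids $T$, and that at most $\beta$ admissible arcs lead from its last vertex to $T$. If the chain repeats a vertex, add a safe cycle as before. Otherwise, let $\pi$ be a shortest admissible path from its last vertex to $T$. Give the vertices of $\pi$ outside $T$ their arcs on $\pi$, with default labels. Give the other vertices of the chain their arcs on the chain, labeled as in their segments. Add all these vertices to $T$.

Every round enlarges $T$, so there are fewer than $m$ rounds.

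We claim that, when no step applies, every $x\notin T$ reaches $T$ by at most $s\beta$ admissible arcs. Follow the reference plan from $x$ for as long as it stays outside $T$. Divide this walk greedily into pieces. Each piece starts at the last vertex of the previous one, and ends as soon as its vertex set is not narrow. That vertex set belongs to $\mathcal B$. By Lemma 3(1), each piece that is a path is a segment.

Suppose that the walk never reaches $T$. Then the reference plan has a cycle $C$ that avoids $T$. There are two cases.

- The vertex set of $C$ is a union of two members of $\mathcal B$. In the reference plan, forced arcs are cut by the voters who force them. Each voter with a single cluster also cuts an arc of $C$, and forces none. So $C$ is a short cycle and step (I) applies.
- Otherwise, divide the infinite walk around $C$ as above. The vertex set of $C$ is not narrow, and no two consecutive pieces cover it. So any two consecutive pieces form a path. Replacing the pieces by stored segments of the same types gives arbitrarily long chains, and step (II) applies.

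Hence the walk is a path that reaches $T$. The remainder after its last complete piece has a narrow vertex set, so it leads to $T$ within $\beta$ arcs. If there were at least $s$ complete pieces, the types of the last $s$ would make step (III) apply. So there are at most $s-1$ complete pieces, each with at most $\beta$ arcs. This proves the claim.

Complete the plan by giving each $x\notin T$ the first arc of a shortest admissible path to $T$, with its default label. The only cycles of the plan are the safe cycles that we added.

Consider a path that some voter does not cut. It uses at most $s\beta$ arcs before it enters $T$, each of drop at most $\Delta$. It then visits the sets added in the rounds in reverse chronological order. It meets at most one safe cycle, which contributes at most $5\Delta\beta$.

Each round that does not add a cycle adds at least $s$ vertices, so there are at most $s$ such rounds. Within one of them, the path follows part of the chain and then part of $\pi$. The first part has drop at most $4\Delta\beta$, by Lemma 3(2) for its two end pieces and Lemma 3(3) for the whole segments. The second part has drop at most $\Delta\beta$.

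The loss is thus at most $s\beta\Delta+5\Delta\beta(s+1)=O(\delta^2\sqrt m)$, and Lemma 2 applies. We run this procedure for all $t\in[n]$, discard the runs that fail, and return the successful profile of least radius. ∎

**Theorem 7.** *For every fixed $\varepsilon>0$, the maximin rule with the maximum displacement distance has a polynomial time approximation algorithm whose ratio is at most $\varepsilon m/\log m$ for all sufficiently large $m$.*

*Proof.* Run the trivial algorithm. Also run the algorithm of Theorem 6 for every positive integer $\delta\le\varepsilon^{-1}\log m$, discarding failed runs. Return the best successful profile. This takes polynomial time.

If $\rho_{\rm md}=0$, the output is optimal. If $\rho_{\rm md}>\varepsilon^{-1}\log m$, the trivial algorithm has the claimed ratio. Otherwise, the run with $\delta=\rho_{\rm md}$ has ratio $O(\varepsilon^{-1}\sqrt m\log m)$. ∎

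## 4 Hardness Results

We reduce from two problems.

- **Hamiltonian Cycle** is NP-complete. Under ETH, there is an $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon\nu})$ on graphs with $\nu$ vertices [IPZ01].
- **Gap 3SAT-5.** The input is a formula in which each clause has three literals on distinct variables and each variable occurs in five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses [Fei98].

A *block preference* is a preference divided into consecutive blocks, written $B_1\mid B_2\mid\cdots$. The next lemma uses dummy alternatives to keep the blocks apart. Given an integer $L$, we say that $x$ is *far above* $y$ if $x$ is above $y$ with at least $L$ alternatives between them. A change of maximum displacement at most $L/2$ cannot reverse such a pair.

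**Lemma 8.** *Suppose we are given $n\ge8$ block preferences over a set $R$, each with at most $k$ blocks, and an integer $L\ge1$. In time $\mathrm{poly}(n,|R|,k,L)$ we can insert a set $D$ of $8kL$ dummies so that the following hold.*

1. *Each block stays contiguous, and its members are far above those of all later blocks.*
2. *For all $x\in R$ and $d\in D$, the alternative $x$ is far above $d$ in at least $3n/4$ preferences.*
3. *If $L\ge n$, every dummy has maximin score at most $1$, however the blocks are ordered internally.*

*Proof.* Divide $D$ into eight families, each consisting of $k$ groups of size $L$. In preference $i$, place a different group from family $i\bmod 8$ after each block, including the last. Place the remaining groups at the bottom. This gives (1). It also gives (2), because each family is used by at most $\lceil n/8\rceil\le n/4$ preferences.

Fix a cyclic order on each group, and let preference $i$ list the group starting from its member number $i\bmod L$. If $L\ge n$, each dummy is above its cyclic predecessor in at most one preference. This gives (3). ∎

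We first show that Theorem 7 is optimal under ETH.

**Theorem 9.** *For the maximin rule, the following hold.*

1. *Unless P = NP, there is no $m^{1-\varepsilon}$-approximation for any fixed $\varepsilon\in(0,1)$, for any of the three distances.*
2. *Under ETH, there is no $o(m/\log m)$-approximation for the maximum displacement distance, and no $o(m/\log^2m)$-approximation for the swap or footrule distance.*

*Proof.* Let $(V,E)$ be an undirected graph with $\nu\ge3$ vertices. Take the following $n=\nu^2$ block preferences, with arbitrary orders inside the blocks.

(I) For each $v\in V$, take $\{v\}\mid V\setminus\{v\}$.

(II) For each ordered pair $(x,y)$ of distinct vertices, take $\{x,y\}\mid V\setminus\{x,y\}$ if $xy\in E$, and $\{x\}\mid\{y\}\mid V\setminus\{x,y\}$ otherwise.

Let $t=2\nu-2$. For distinct $x,y\in V$, the number of preferences that have $x$ in an earlier block than $y$ is
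$$1+2(\nu-2)=t-1\ \text{ if }xy\in E,\qquad t\ \text{ if }xy\notin E.\tag{2}$$
Add $\{c\}$ as a new first block in $t$ of the preferences, and as a new last block in the others. Apply Lemma 8 with $k=4$ and some $L\ge\nu^2$, chosen below. Then $m=\nu+1+32L\le33L$.

In one direction, suppose that there is a Hamiltonian cycle, and let $w(x)$ be the successor of $x$ on it. No block contains all of $V$. So we can reorder each block to put $w(x)$ above $x$ whenever both belong to it. By (2), every $x\in V$ then has score at most $t-1$. The dummies have score at most $1$, and $c$ has score at least $t$. Therefore
$$\rho_{\rm md}\le\nu\quad\text{and}\quad\rho_{\rm sw}\le\rho_{\rm fr}\le\nu^2.$$

In the other direction, let $\mathcal Q$ be successful with maximum displacement radius at most $L/2$. For every $x\in V$ we have $N_{\mathcal Q}(c,x)=t$, so $c$ has score at most $t$. Thus every $x\in V$ has an opponent $w(x)$ with $N_{\mathcal Q}(x,w(x))\le t-1$.

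This opponent is not $c$, because $N_{\mathcal Q}(x,c)=\nu^2-t\ge t$. It is not a dummy, because $3n/4\ge t$. By (2), it is a neighbor of $x$, and $\mathcal Q$ ranks it above $x$ in every preference where the two shared a block.

The map $w\colon V\to V$ has a cycle. If this cycle missed a vertex $v$, it would lie in the block $V\setminus\{v\}$ of a preference of type (I). That preference would then be cyclic in $\mathcal Q$. So the cycle is Hamiltonian. By (1), all three radii therefore exceed $L/2\ge m/66$ when the graph is not Hamiltonian.

For part 1, take $L=\nu^{\lceil3/\varepsilon\rceil}$. Then $m^{1-\varepsilon}\nu^2\le m/\nu$, so an $m^{1-\varepsilon}$-approximation distinguishes the two cases for $\nu>66$.

For part 2, fix any $\varepsilon>0$ and take $L=\lceil2^{\varepsilon\nu}\rceil$, which is at least $\nu^2$ for large $\nu$. Then $\nu\le\varepsilon^{-1}\log m$. On a Hamiltonian graph, an algorithm with either of the stated ratios returns radius $o(m)$. So it decides Hamiltonian Cycle for large $\nu$ in time $2^{O(\varepsilon\nu)}$, where the hidden constant does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary, this contradicts ETH. ∎

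We now turn to Copeland$^\alpha$, where the yes instances will need only one swap per voter. Both of our theorems use the following construction. The number of voters is odd, so $\alpha$ plays no role.

**Gadgets.** Take a 3SAT-5 formula with $\mu$ clauses. Let $G$ contain an alternative $z_i$ for each variable, $u_l$ for each literal, and $y_j$ for each clause. Let it also contain $p_o,b_o,s_o$ for each occurrence $o$ of a literal in a clause. Then $|G|\le12\mu$. The *gadgets* are the following ordered tuples.

- For each occurrence $o$, there is a *triple* $(p_o,b_o,s_o)$.
- For each occurrence $o$ in clause $j$, there is a *clause pair* $(y_j,b_o)$.
- For each literal $l$ of variable $i$, with occurrences $o_1,\dots,o_r$, there are *links*
$$(z_i,p_{o_1}),\ (b_{o_1},p_{o_2}),\ \dots,\ (b_{o_{r-1}},p_{o_r}),\ (b_{o_r},u_l).$$
If $r=0$, the only link is $(z_i,u_l)$.

Two gadgets share at most one alternative. Define the *excess* $e(x)$ to be $1$ for the $z_i$ and $y_j$, $0$ for the $p_o$ and $b_o$, and $-1$ for the $s_o$ and $u_l$.

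**The tournament.** Let $F$ be a set of $f=2|G|+2$ further alternatives, and let $R=G\cup F\cup\{c\}$. Partition $R$ into five *classes*:
$$X_1=\{z_i\}\cup\{y_j\}\cup\{s_o\},\quad X_2=\{p_o\}\cup\{u_l\},\quad X_3=\{b_o\},\quad X_4=F,\quad X_5=\{c\}.$$
The members of any gadget lie in different classes. Fix a linear order on each class, and define a tournament $\mathcal T$ on $R$ as follows.

- Within a class or a gadget, earlier members beat later ones. The other pairs in $G$ are oriented arbitrarily.
- The alternative $c$ beats all of $F$ and loses to all of $G$.
- If $x\in G$ beats $g(x)$ members of $G$, then it loses to the last $g(x)+2-e(x)$ members of $F$ and beats the rest of $F$.

In $\mathcal T$, the score of $c$ is $f$, and the score of $x\in G$ is $f-1+e(x)$. Only the last $|G|+2$ members of $F$ can beat members of $G$, and their scores are at most $2|G|+1=f-1$. The other members of $F$ also have score at most $f-1$.

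**The profile.** For $S\subseteq R$, let
$$\overrightarrow X(S)=X_1\setminus S\mid\cdots\mid X_5\setminus S,\qquad\overleftarrow X(S)=X_5\setminus S\mid\cdots\mid X_1\setminus S.$$
In both, each class is listed in its fixed order and empty blocks are omitted. Take the following block preferences.

(I) Take one copy of $\overrightarrow X(\emptyset)$.

(II) Whenever $x$ beats $y$ in $\mathcal T$ and $y$ is in a class of smaller index, take $\{x\}\mid\{y\}\mid\overrightarrow X(\{x,y\})$ and $\overleftarrow X(\{x,y\})\mid\{x\}\mid\{y\}$.

(III) For each gadget $S=(x_1,\dots,x_r)$, take $x_1\succ\cdots\succ x_r\mid\overrightarrow X(S)$ and $\overleftarrow X(S)\mid\{x_r\}\mid\cdots\mid\{x_1\}$. We call the first of these the *home* of the gadget.

(IV) Take some further pairs of preferences, specified in the theorems below. In each pair, one preference lists the classes in the order $X_1,\dots,X_5$ and the other lists them in the opposite order. A class may be reordered and split into several blocks, but no block meets two classes.

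Let $n_1$ be the number of preferences of types (I)–(III). It is odd and polynomial in $\mu$, and each of these preferences has at most eight blocks. Apply Lemma 8 to all the preferences to obtain the profile $\mathcal P$.

Consider two alternatives from different classes. The paired preferences cancel on them, except for their own pair of type (II), if there is one. So their contest agrees with $\mathcal T$ and has margin exactly $1$. They share a block only if they belong to a common gadget, and then only in its home.

Call a pair *heavy* if it lies within one class, or consists of a member of $R$ and a dummy. Its *intended* winner is the winner in $\mathcal T$ in the first case, and the member of $R$ in the second. A profile *overturns* the pair if the intended winner loses.

**Lemma 10.** *Suppose that $\mathcal P$ overturns no heavy pair.*

1. *If the formula is satisfiable, then $\rho_{\rm sw}\le1$.*
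2. *If a successful profile $\mathcal Q$ has maximum displacement radius at most $L/2$ and overturns $K$ heavy pairs, then some assignment falsifies at most $10K$ clauses.*

*Proof.* (1) Fix a satisfying assignment. All the following swaps are made in the homes of the gadgets. For each false literal, reverse all its links, and swap $p_o$ with $b_o$ for each of its occurrences $o$. For each clause $j$, choose one occurrence $o$ of a true literal, reverse $(y_j,b_o)$, and swap $b_o$ with $s_o$.

Each preference receives at most one swap, and each swap reverses one contest. Every $z_i$ and $y_j$ loses one point. The scores of the $p_o$ and $b_o$ do not change, and each $s_o$ and $u_l$ gains at most one point. So $c$ has score $|D|+f$, and the other members of $R$ have smaller scores. The dummies have score less than $|D|$.

(2) In $\mathcal Q$, the contests inside a gadget follow the new order of its home. All other contests between different classes agree with $\mathcal T$. In particular, $c$ has score at most $|D|+f$.

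Call $x\in G$ *clean* if it belongs to no overturned heavy pair. Since $c$ wins uniquely, the net gain of a clean $x$ from its gadgets is at most $-e(x)$. Call variable $i$ clean if $z_i$ is clean and so are $p_o,b_o,s_o$ for all occurrences $o$ of the variable.

For a clean variable $i$, the alternative $z_i$ must lose a point. So the first link of one of its literals is reversed. Choose such a literal $l$ and make it false. Assign the variables that are not clean arbitrarily.

Let $o$ be an occurrence of $l$ for which the link entering $p_o$ is reversed. Then $p_o$ has gained a point, so it cannot remain first in its triple. Nor can $s_o$ be first, as it would gain two points. So $b_o$ is first and gains a point. To offset this, the link leaving $b_o$ must be reversed, and the clause pair containing $b_o$ must not be reversed. By induction along the links, no occurrence of $l$ has a reversed clause pair.

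Now let $j$ be a clause such that $y_j$ and all three variables are clean. Since $y_j$ must lose a point, some pair $(y_j,b_o)$ is reversed. By the previous paragraph, the literal of $o$ is true.

At most $2K$ members of $G$ are not clean, and each excludes at most five clauses from this argument. ∎

**Theorem 11.** *There is a constant $\gamma>0$ such that, for Copeland$^\alpha$ with any $\alpha\in[0,1]$, it is NP-hard to distinguish $\rho_{\rm sw}\le1$ from $\rho_{\rm sw}>2\gamma m$. Hence, unless P = NP, there is no $\gamma m$-approximation for the swap or footrule distance.*

*Proof.* Let (IV) consist of $2n_1$ copies of the pair $\overrightarrow X(\emptyset),\overleftarrow X(\emptyset)$, so that $n=5n_1$. Use $k=8$ and $L=2\mu$. Then $m=3|G|+3+128\mu\le167\mu$.

Every heavy pair is ordered as intended by at least $3n/4$ voters. So a satisfiable formula gives $\rho_{\rm sw}\le1$, by Lemma 10(1).

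Suppose that a successful profile has swap radius $\delta<\eta\mu/40$. By (1), its maximum displacement radius is at most $L/2$. Overturning a heavy pair requires reversing it in more than $n/4$ preferences, and there are at most $n\delta$ reversals in total. So at most $4\delta$ heavy pairs are overturned. By Lemma 10(2), some assignment falsifies at most $40\delta<\eta\mu$ clauses.

Thus the no instances of Gap 3SAT-5 give $\rho_{\rm sw}\ge\eta\mu/40>2\gamma m$, where $\gamma=\eta/14000$. By (1), the footrule radius is at most $2$ in the yes instances and greater than $2\gamma m$ in the no instances. ∎

For the maximum displacement distance, the total number of reversals is no longer small. Giving each alternative its own block would protect the heavy pairs, but it would need too many dummies. We protect them with only $O(\log^2\mu)$ blocks.

**Theorem 12.** *There is a constant $\gamma>0$ such that the following hold for Copeland$^\alpha$, with any $\alpha\in[0,1]$, and the maximum displacement distance.*

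1. *It is NP-hard to distinguish $\rho_{\rm md}\le1$ from $\rho_{\rm md}>\gamma m/\log^2m$.*
2. *Under ETH, there is no $\gamma m/(\log\log m)^2$-approximation.*

*Proof.* Let $\theta=\lceil\log f\rceil\ge4$, and let $q$ be the power of two with $2\theta\le q<4\theta$. Number the members of each class in their fixed order by $\theta$-bit strings, most significant bit first.

Identify these strings with the field of size $2^\theta$. Let $\Phi$ be the family of maps, indexed by pairs $(\xi,\zeta)$ of field elements, that send $a$ to the first $\log q$ bits of $\xi a+\zeta$. For distinct strings, a random member of $\Phi$ gives independent uniform values [CW79].

For $j\in[\theta]$ and $\varphi,\varphi'\in\Phi$, define
$$\psi(a)=\big(\varphi(a^{<j}),\ a_j,\ \varphi'(a)\big),$$
where $a_j$ is bit $j$ of $a$, and $a^{<j}$ consists of the first $j-1$ bits of $a$ followed by zeros. Order the $2q^2$ possible values lexicographically.

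Let $a<a'$ first differ in bit $j^*$, and choose $j,\varphi,\varphi'$ uniformly and independently. If $j=j^*$, then $\psi(a)<\psi(a')$. If $j<j^*$, this inequality holds with probability $(1-1/q)/2$, by the third coordinate. If $j>j^*$, it holds with at least that probability, by the first coordinate. Therefore
$$\Pr[\psi(a)<\psi(a')]\ \ge\ \frac12+\frac1{2\theta}-\frac1{2q}\ \ge\ \frac12+\frac1{4\theta}.\tag{3}$$

For each choice of $(j,\varphi,\varphi')$, put $n_1$ pairs of preferences in (IV). In both preferences of such a pair, split every class into blocks according to the value of $\psi$, in increasing order. This gives $n_2=2n_1\theta2^{4\theta}$ preferences, a polynomial number. Use Lemma 8 with $k=10q^2$ and some $L\ge|R|$. Then $m=O(\theta^2L)$.

By (3), the intended winner of a pair within a class is far above the other member in at least
$$\Big(\frac12+\frac1{4\theta}\Big)n_2>\frac{n_1+n_2}2$$
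preferences. Together with Lemma 8(2), this shows that no profile of radius at most $L/2$ overturns a heavy pair. By Lemma 10, we have $\rho_{\rm md}\le1$ if the formula is satisfiable, and $\rho_{\rm md}>L/2=\Omega(m/\theta^2)$ otherwise.

For part 1, take $L=|R|$. The reduction is polynomial, and $\theta=O(\log m)$.

For part 2, start from a 3-SAT formula with $\nu$ variables, and transform it into an equisatisfiable 3SAT-5 formula with $\mu=\nu^{O(1)}$ clauses. Take $L=|R|+2^{\lceil\sqrt\nu\rceil}$. The election has size $2^{O(\sqrt\nu)}$, and $\theta=O(\log\nu)=O(\log\log m)$. For a small enough $\gamma$, the stated approximation would decide satisfiability in time $2^{O(\sqrt\nu)}$, contradicting ETH. ∎

## 5 Conclusion and Future Direction

For Copeland$^\alpha$ and maximin, the trivial approximation of the radius leaves little room for improvement. Unless P = NP, at most a constant factor can be saved for Copeland$^\alpha$ with the swap or footrule distance. Under ETH, the factor that can be saved for maximin with the maximum displacement distance has order exactly $\log m$.

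Two gaps remain under ETH. For maximin with the swap or footrule distance, the best ratio has order between $m/\log^2m$ and $m$. For Copeland$^\alpha$ with the maximum displacement distance, it has order between $m/(\log\log m)^2$ and $m$. We also do not know whether the factor $\sqrt m$ in Theorem 6 can be made polylogarithmic, or whether the bound $m/\log m$ in Theorem 9 follows from P ≠ NP alone.
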